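\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\Vref}{V_{\mathrm{ref}}}
\newcommand{\VLJ}{V_{\mathrm{LJ}}}
\newcommand{\eLB}{E_{\mathrm{LB}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\bar u}
\newcommand{\K}{\mathcal K}

\title{The Exact Limits of KS-Type Layer Relaxations:\\
Optimal Constants and the Geometric Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer relaxation of Kuznetsov--Sahinidis type returns an upper bound
$\rho(N)$ on the number of layers spanned by an optimal configuration of
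size $N$. Lecomte proved that, under two witness axioms, a valid
relaxation with singleton cost $\gamma>-\tfrac12$ and reference energy
$-u_NN\ge-\ub N$ has deficit $N-\rho(N)\le2\sqrt{vN}+O(1)$, where
$v=(\ub+\max(\gamma,0))/(1+2\gamma)$. We replace this one-sided estimate
by optimal ones. Under the same axioms we find the largest possible
deficit exactly, as an integer; it equals
\[
2\sqrt{\frac{(u_N-1-\gamma)_+}{1+2\gamma}\,N}+O_\gamma(1).
\]
For an individual system, and under a weaker axiom, the square-root
ceiling extends to all $\gamma>-\alpha$, where $\alpha$ is the best
binding energy per particle with one particle in each layer. For a class
of systems containing the stable Mie and Morse potentials, this threshold
is exact and the optimal constant is given by a variational formula. For
Lennard--Jones clusters we solve the variational problem on
$-\tfrac12\le\gamma\le0$, $u_N\ge5$. At $\gamma=0$ the best deficit is
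\[
\Bigl(u_N-\frac52\Bigr)\sqrt{\frac{3N}{u_N-3}}+O(1),
\]
and an explicit relaxation attains it. A linear deficit is possible
precisely for $\gamma\in(-C,-\alpha]$, where $C$ is the stability constant
and $1.05<\alpha<1.25$. This answers Lecomte's question on the geometric
transition.
\end{abstract}

\noindent\textbf{MSC 2020:} 90C26 (primary); 82B05, 52C17 (secondary).\\
\textbf{Keywords:} Lennard--Jones clusters; layer relaxation; diameter
bounds; optimal constants; standard quadratic programming.

\section{Introduction}\label{sec:intro}

One way to prove that an optimal cluster is not too long is to slice it.
If $N$ particles occupy $D$ consecutive layers, their energy can be bounded
below in terms of the layer populations, using a cost $g$ for each layer
and an attractive kernel $\kappa$ between layers. A span $D$ is ruled out
when this lower bound exceeds a known energy $-u_NN$ for every choice of
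populations. The largest surviving span is $\rho(N)$, and the deficit
$N-\rho(N)$ measures the gain over the trivial bound.

Kuznetsov and Sahinidis \cite{ks} used this device to bound the diameter of
optimal Lennard--Jones clusters. Lecomte \cite{lecomteB} refined their
layer cost and showed that the original bound has deficit
$\sqrt{2(u_N-\sigma_0)N}+O(1)$, where $\sigma_0\approx2$ is the mass of the
kernel; the finite-size bounds are revisited by Li \cite{li}. Scaling laws
under structural hypotheses on $g$ and $\kappa$ are the subject of
\cite{lecomteA}. The closest work to ours is Lecomte's ceiling theorem
\cite[Theorem~1]{lecomte}. It states that on any system with two families
of witness configurations, every valid relaxation with
$\gamma:=g(1)>-\tfrac12$ satisfies
\begin{equation}\label{eq:old}
N-\rho(N)\le2\sqrt{vN}+O_v(1),\qquad
v=\frac{\ub+\max(\gamma,0)}{1+2\gamma},\qquad \ub=\sup_Nu_N .
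\end{equation}
For the Lennard--Jones system, the same paper extends the order $\sqrt N$
to $\gamma>-0.677\ldots$ and constructs linear deficits for
$-C<\gamma<-2.034\ldots$, where $C$ is the stability constant. It leaves
open the optimality of the constant in \eqref{eq:old} and the behaviour
between these two ranges \cite[Remark~2, Question~1]{lecomte}.

We settle both points. Theorem~\ref{thm:exact} gives the exact maximum of
the deficit under the hypotheses of \eqref{eq:old}. Its leading term has
$(u_N-1-\gamma)_+$ in place of $\ub+\max(\gamma,0)$. That maximum is a worst
case over all systems, and a given system may have a lower ceiling.
Theorem~\ref{thm:system} determines it: the threshold and the optimal
constant depend only on the energies of \emph{chains}, the configurations
with one particle per layer. The reason is that a kernel which passes the
validity tests on chains can be completed to a valid relaxation by an
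affine layer cost, and no other layer cost changes the leading term for the
better. For Lennard--Jones clusters, Theorem~\ref{thm:lj} evaluates the
optimal constant in closed form, for every admissible singleton cost
covered by \eqref{eq:old}. Theorem~\ref{thm:threshold} shows that linear
deficits occur exactly for $-C<\gamma\le-\alpha$, where $\alpha$ is the
optimal binding energy per particle of a chain.

Two limits should be kept in mind. Like $C$, the constant $\alpha$ is
defined by a ground-state problem; for the Lennard--Jones potential we
prove $1.05<\alpha<1.25$ but do not compute it. Also, the results describe
what this class of relaxations can certify. They do not determine the true
diameter of a minimizer.

\section{The class}\label{sec:class}

The first definition follows \cite{lecomte}.

\begin{definition}[Systems and relaxations]
A \emph{layer system} is a class of configurations $X$, each with a real
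energy $E(X)$ and a \emph{profile} $n(X)=(n_1,\dots,n_D)$ of positive
integers. A profile has \emph{size} $N=\sum_kn_k$, \emph{span} $D$ and
\emph{surplus} $e=N-D$. A \emph{relaxation} is a pair of real functions $g$
and $\kappa\ge0$ on the positive integers, with associated functional
\[
\eLB(n)=\sum_{k=1}^Dg(n_k)-I_\kappa(n),\qquad
I_\kappa(n):=\sum_{i<j}\kappa(j-i)\,n_in_j .
\]
It is \emph{valid} if $\eLB(n(X))\le E(X)$ for all $X$, and its
\emph{singleton cost} is $\gamma=g(1)$. Fix a reference $\Vref(N)=-u_NN$
with $u_N\ge0$, and put $\ub=\sup_Nu_N$. A span $D\le N$ is \emph{excluded}
at size $N$ if $\eLB>\Vref(N)$ on all profiles of that size and span. The
largest span not excluded is $\rho(N)$, or $0$ if there is none, and the
\emph{deficit} is $\Delta(N):=N-\rho(N)$. The reference is \emph{sound} if
it is at least the ground-state energy.
\end{definition}

For $n\ge1$ let $\pi_n$ be the profile of span $2n$ whose $n$th entry is
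$n$ and whose other entries are $1$. In particular $\pi_1=(1,1)$.

\begin{definition}[Witness axioms]
We consider two conditions on a system.
\begin{itemize}
\item[(W)] For each $n\ge1$, some configuration has profile $\pi_n$ and
energy at most $-(3n-2)$.
\item[(P)] There is $A\ge0$ such that, for each $n\ge2$, some configuration
has profile $\pi_n$ and energy at most $An$.
\end{itemize}
\end{definition}

Condition (W) is the conjunction of the axioms (W1) and (W2) of
\cite{lecomte}. Condition (P) is weaker, and allows witnesses of positive
energy.

\begin{definition}[Chains and regular systems]
A \emph{chain} is a configuration with profile $(1,\dots,1)$. Put
\[
a_m:=\sup\{-E(X):X\text{ a chain of size }m\},\qquad
\alpha:=\sup_{m\ge1}\frac{a_m}m,\qquad \omega(m):=\alpha m-a_m .
\]
A system is \emph{regular} if it satisfies (P), the numbers $a_m$ and
$\alpha$ are finite, and
\begin{itemize}
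\item[(R1)] $\omega(m)=o(m)$;
\item[(R2)] there is $c>0$ such that $-E(X)\le a_D+ce$ for every
configuration of span $D$ and surplus $e$.
\end{itemize}
\end{definition}

Three quantities are attached to a kernel:
\[
B_m(\kappa):=\sum_{d=1}^{m-1}(m-d)\kappa(d),\qquad
\sigma(\kappa):=\sum_{d\ge1}\kappa(d),\qquad
Q(\kappa):=\sup_pI_\kappa(p),
\]
where $p$ ranges over probability vectors of arbitrary finite length. The
functional $Q$ is monotone and subadditive, and
\begin{equation}\label{eq:Q}
m^{-2}B_m(\kappa)\le Q(\kappa)\le\tfrac12\sup_d\kappa(d),
\end{equation}
the lower bound coming from the uniform vector. Validity on chains is the
family of inequalities
\begin{equation}\label{eq:chain}
B_m(\kappa)\ge m\gamma+a_m\qquad(m\ge1).
\end{equation}
The case $m=1$ forces $\gamma\le-a_1$. We write $\delta_1$ for the kernel
equal to $1$ at $d=1$ and to $0$ elsewhere, and $\kappa_{<L}$ for $\kappa$
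with its values at $d\ge L$ replaced by zero. Finally, direct expansion
gives
\begin{equation}\label{eq:pi}
I_\kappa(\pi_n)\le B_{2n}(\kappa)+2(n-1)\sum_{d\le n}\kappa(d).
\end{equation}

\section{The exact ceiling}\label{sec:exact}

In this section $\gamma>-\tfrac12$ and $\kappa_0:=1+2\gamma$. The reference
need not be bounded. Let $e_N$ be the least integer $e\ge0$ such that
\begin{equation}\label{eq:eN}
\kappa_0\bigl(\lfloor e^2/4\rfloor-1\bigr)-3\gamma e\;\ge\;(u_N-1-\gamma)N .
\end{equation}

\begin{theorem}[Exact ceiling under the witness axioms]\label{thm:exact}
On a system satisfying (W), every valid relaxation with singleton cost
$\gamma$ has
\[
\Delta(N)\le e_N\qquad\text{whenever }N\ge3e_N+4 .
\]
Conversely, there are a system satisfying (W) and a valid relaxation with
singleton cost $\gamma$ such that, at every such $N$, the reference is
sound and $\Delta(N)=e_N$.
\end{theorem}

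\begin{corollary}[Optimal constant]\label{cor:exact}
With $v_N:=(u_N-1-\gamma)_+/\kappa_0$,
\[
\bigl|e_N-2\sqrt{v_NN}\bigr|\le4+12|\gamma|/\kappa_0 .
\]
In particular, if $u_N=o(N)$, Theorem~\ref{thm:exact} applies to all large
$N$.
\end{corollary}

\begin{remark}[Comparison]
One has $\sup_Nv_N<v$ whenever $v>0$, so the leading constant of
\eqref{eq:old} is then never attained. For a constant reference
$u_N=u>\tfrac12$, its order of divergence $(1+2\gamma)^{-1/2}$ as
$\gamma\downarrow-\tfrac12$ is correct.
\end{remark}

The proof compares an arbitrary relaxation with
\[
g^*(n):=\gamma+(1+6\gamma)(n-1),\qquad \kappa^*:=\kappa_0\delta_1,
\]
whose functional we denote by $\eLB^*$. The comparison is made on a
two-pile profile, as in \cite{lecomte}. We keep the background terms
discarded there, because they pay for any excess of $g$ over $g^*$. For
$N\ge3e+4$, set $n=1+\lfloor e/2\rfloor$ and $n'=1+\lceil e/2\rceil$. Let
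$\nu_e$ be the profile of span $D=N-e$ with entry $n$ at position $2n$,
entry $n'$ at position $2n+1$, and ones elsewhere. Note that $D\ge2n+2n'$.

\begin{lemma}[The extremal relaxation]\label{lem:star}
For all $n\ge1$, $\eLB^*(\pi_n)=-(3n-2)$. On profiles of size $N$ and
surplus $e$,
\[
\eLB^*\ge H_N(e):=-(1+\gamma)N+\kappa_0+3\gamma e-\kappa_0\lfloor e^2/4\rfloor,
\]
with equality at $\nu_e$ if $N\ge3e+4$.
\end{lemma}

\begin{proof}
First,
$\eLB^*(\pi_n)=2n\gamma+(1+6\gamma)(n-1)-\kappa_0(4n-3)=-(3n-2)$. For a
general profile write $n_k=1+f_k$. Then
\[
\sum_kn_kn_{k+1}\le D-1+2e+
\Bigl(\sum_{k\text{ odd}}f_k\Bigr)\Bigl(\sum_{k\text{ even}}f_k\Bigr)
\le D-1+2e+\lfloor e^2/4\rfloor .
\]
Equality holds at $\nu_e$, whose piles are adjacent and interior. Combine
this with $\sum_kg^*(n_k)=\gamma D+(1+6\gamma)e$ and $D=N-e$.
\end{proof}

\begin{lemma}[Domination]\label{lem:dom}
If $(g,\kappa)$ is valid on a system satisfying (W), $g(1)=\gamma$ and
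$N\ge3e+4$, then $\eLB(\nu_e)\le\eLB^*(\nu_e)$.
\end{lemma}

\begin{proof}
Validity at $\pi_1$ gives $\kappa(1)\ge\kappa_0$, so
$\kappa':=\kappa-\kappa^*\ge0$. For each $k\ge1$, validity and
Lemma~\ref{lem:star} give $\eLB(\pi_k)\le\eLB^*(\pi_k)$, that is,
$g(k)-g^*(k)\le I_{\kappa'}(\pi_k)$. Hence
\[
\eLB(\nu_e)-\eLB^*(\nu_e)\le
I_{\kappa'}(\pi_n)+I_{\kappa'}(\pi_{n'})-I_{\kappa'}(\nu_e).
\]
In $\nu_e$ the first pile has at least $n$ layers on each side, and the
second has at least $n'$. Therefore
\[
I_{\kappa'}(\nu_e)\ge B_D(\kappa')+2(n-1)\sum_{d\le n}\kappa'(d)
+2(n'-1)\sum_{d\le n'}\kappa'(d).
\]
Since $D\ge2n+2n'$, we have
$B_D(\kappa')\ge B_{2n}(\kappa')+B_{2n'}(\kappa')$. Now apply
\eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}]
Inequality \eqref{eq:eN} says that $H_N(e)\le\Vref(N)$. By the two lemmas,
$\eLB(\nu_{e_N})\le\Vref(N)$, so the span $N-e_N$ is not excluded.

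For the converse, take all profiles as configurations. Let $E=\eLB^*$ on
the profiles $\pi_n$, and $E=\max\{\eLB^*,\Vref(N)\}$ on the other profiles
of size $N$. Then (W) holds and $(g^*,\kappa^*)$ is valid. The reference is
sound at $N$ because $E(\nu_{e_N})\le\Vref(N)$. By Lemma~\ref{lem:star},
every span $N-e$ with $e<e_N$ is excluded, so $\Delta(N)=e_N$.

For the corollary put $b=6\gamma/\kappa_0$. The left side of \eqref{eq:eN},
multiplied by $4/\kappa_0$, lies between $(e-b)^2-b^2-5$ and $(e-b)^2$.
Thus
\[
2\sqrt{v_NN}-|b|\le e_N\le|b|+\sqrt{4v_NN+b^2+5}+1
\le2\sqrt{v_NN}+2|b|+4 .\qedhere
\]
\end{proof}

\section{The ceiling of a given system}\label{sec:system}

We now fix the system and a reference with $\ub<\infty$. Let
$\Delta^*_\gamma(N)$ be the largest deficit at size $N$ among all valid
relaxations with singleton cost $\gamma$. The maximizing relaxation may
depend on $N$. Let $\K_\gamma$ be the set of summable kernels $\kappa\ge0$
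satisfying \eqref{eq:chain}, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma,u):=\sup_{\kappa\in\K_\gamma}
\frac{\bigl(u+\gamma-\sigma(\kappa)\bigr)_+}{Q(\kappa)} .
\end{equation}
Implied constants depend on the system, on $\gamma$ and on $\ub$, but never
on the relaxation.

\begin{theorem}[Optimal ceiling of a system]\label{thm:system}
Let $\gamma>-\alpha$.
\begin{itemize}
\item[(a)] If the system satisfies (P), every valid relaxation with
singleton cost $\gamma$ has $\Delta(N)=O(\sqrt N)$.
\item[(b)] If the system is regular and $\gamma\le-a_1$, the supremum
\eqref{eq:Lambda} is finite and attained, and
\[
-O(\sqrt N)\le\Delta^*_\gamma(N)^2-\Lambda(\gamma,u_N)N
\le O\Bigl(\sqrt N\,\bigl(1+\omega(\lceil\sqrt N\rceil)\bigr)\Bigr).
\]
In particular
$\Delta^*_\gamma(N)=\sqrt{\Lambda(\gamma,u_N)N}+o(\sqrt N)$. The lower
bound is achieved by any maximizing kernel together with
$g(n)=\gamma-c(n-1)$, where $c$ is as in (R2).
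\end{itemize}
\end{theorem}

Since (W) implies (P) and $\alpha\ge\tfrac12$, part (a) contains the order
of growth in \eqref{eq:old}. Testing against longer chains was suggested in
\cite[Remark~8]{lecomte}; part (b) shows that chains supply all the
constraints that matter. The proof needs three lemmas. The first is the
mass-shifting argument of Motzkin and Straus \cite{ms}, followed by
standard multinomial rounding.

\begin{lemma}[Placing the surplus]\label{lem:round}
For all $L\ge1$ and $e\ge0$ there are integers $f_1,\dots,f_L\ge0$ with sum
$e$ such that $I_\kappa(f)\ge e(e-1)\,Q(\kappa_{<L})$.
\end{lemma}

\begin{proof}
Suppose a probability vector charges two sites at distance at least $L$.
Then $I_{\kappa_{<L}}$ is affine under transfer of mass between them, so one
of them can be emptied without decreasing it. By iteration and compactness,
$Q(\kappa_{<L})$ is attained at some $p$ of length $L$. If $f$ is
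multinomial with $e$ trials and probabilities $p$, the mean of $f_if_j$ is
$e(e-1)p_ip_j$ for $i\ne j$. Choose an outcome at which $I_\kappa(f)$ is at
least its mean.
\end{proof}

\begin{lemma}[Upper estimate]\label{lem:upper}
Assume (P) and fix $\gamma\in\R$ and $q_0>0$. There is
$M=M(A,\gamma,\ub,q_0)$ with the following property. Let $N\ge M$ and
$1\le L\le2\sqrt N$. If a valid relaxation with singleton cost $\gamma$ has
$Q(\kappa_{<L})\ge q_0$ and $\Delta(N)\ge1$, then
\[
Q(\kappa_{<L})\,\Delta(N)^2\le
\bigl(u_N+\gamma-\sigma(\kappa_{<L})\bigr)N+M\sqrt N .
\]
\end{lemma}

\begin{proof}
Write $Q_L=Q(\kappa_{<L})$ and $\sigma_L=\sigma(\kappa_{<L})$. The constants
$A_1,A_2$ below depend only on $A,\gamma,\ub$. We begin with the exclusion
dichotomy of \cite{lecomte}. The span $N$ is excluded, so
$B_N(\kappa)<(u_N+\gamma)N$, and
\[
S:=\sum_{d\le N/2}\kappa(d)\le\frac2NB_N(\kappa)\le2(\ub+|\gamma|).
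\]
For large $N$ we have $L\le N/2$, hence $Q_L\le\sigma_L\le S$. For
$2\le n\le N/4$, validity at $\pi_n$ and \eqref{eq:pi} give
$g(n)-\gamma\le(A+2|\gamma|+4S)n$. Thus $g(n)\le\gamma+A_1(n-1)$ for
$1\le n\le N/4$.

Put $e=\min\{\Delta(N),\lfloor N/4\rfloor\}-1$ and $D=N-e$. Add the vector
$f$ of Lemma~\ref{lem:round} to the first $L$ entries of the all-ones
profile of span $D$. On the resulting profile
$I_\kappa\ge B_D(\kappa)+I_\kappa(f)$, and $B_D(\kappa)\ge(D-L)\sigma_L$.
Since $e<\Delta(N)$, the span $D$ is excluded, so
\[
-u_NN<\gamma D+A_1e-(D-L)\sigma_L-Q_L\,e(e-1).
\]
Consequently
\[
Q_L(e+1)^2\le(u_N+\gamma-\sigma_L)N+A_2(e+L).
\]
As $Q_L\ge q_0$, this forces $e=O(\sqrt N)$. For large $N$ it follows that
$e+1=\Delta(N)$, and the last display is the claim.
\end{proof}

\begin{lemma}[Completing a kernel]\label{lem:extend}
On a regular system, let $\gamma\in\R$, $\kappa\in\K_\gamma$ and
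$g(n)=\gamma-c(n-1)$. Then $(g,\kappa)$ is valid, and for each $N$ either
$\Delta(N)=N$ or
\begin{equation}\label{eq:lower}
Q(\kappa)\Delta(N)^2+\bigl(c+\gamma+\sigma(\kappa)\bigr)\Delta(N)
\ge\bigl(u_N+\gamma-\sigma(\kappa)\bigr)N .
\end{equation}
\end{lemma}

\begin{proof}
On a profile of span $D$ and surplus $e$ we have
$\sum_kg(n_k)=\gamma D-ce$. Expanding $n_k=1+f_k$, and writing
$\sigma=\sigma(\kappa)$ and $Q=Q(\kappa)$, we also have
\[
B_D(\kappa)\le I_\kappa(n)\le\sigma D+2\sigma e+Qe^2 .
\]
The left inequality and \eqref{eq:chain} give $\eLB\le-a_D-ce$, so validity
follows from (R2). The right inequality gives
$\eLB\ge(\gamma-\sigma)N-(c+\gamma+\sigma)e-Qe^2$. If $\Delta(N)<N$, some
profile of surplus $\Delta(N)$ has $\eLB\le-u_NN$, which yields
\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Since $\gamma>-\alpha$, there are $m_0$ and $q_0>0$ with
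$m_0\gamma+a_{m_0}\ge q_0m_0^2$. By \eqref{eq:Q}, every kernel satisfying
\eqref{eq:chain} has $Q(\kappa_{<L})\ge q_0$ for all $L\ge m_0$. Part (a) is
Lemma~\ref{lem:upper} with $L=m_0$. We turn to (b).

\emph{Step 1: a maximizer exists.} The set $\K_\gamma$ contains
$2(\gamma+\alpha)\delta_1$, and $\Lambda(\gamma,u)\le(u+|\gamma|)/q_0$. If
$\Lambda(\gamma,u)=0$, every kernel in $\K_\gamma$ is a maximizer. Otherwise
there is a maximizing sequence with $\sigma\le u+\gamma$, and it has a
pointwise convergent subsequence. Each constraint \eqref{eq:chain} passes to
the limit. Both $\sigma$ and $Q$ are suprema of linear forms in finitely
many values of $\kappa$, hence lower semicontinuous. The limit is therefore
a maximizer.

\emph{Step 2: the lower bound.} Write $\Lambda=\Lambda(\gamma,u_N)$. We may
assume $\Lambda>0$, so a maximizer has $\sigma\le\ub+|\gamma|$ and
$Q\ge q_0$. Complete it by Lemma~\ref{lem:extend}. By part (a) its deficit
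is $O(\sqrt N)$. For large $N$, therefore, \eqref{eq:lower} holds and gives
$\Delta(N)^2\ge\Lambda N-O(\sqrt N)$.

\emph{Step 3: the upper bound.} Let $(g,\kappa)$ be valid with singleton
cost $\gamma$, and let $N$ be large. Put
\[
L=\lceil\sqrt N\rceil,\qquad \eta=2\omega(L)/L,\qquad
\tilde\kappa=\kappa_{<L}+\eta\delta_1 .
\]
We claim that $\tilde\kappa\in\K_\gamma$. For $m\le L$ we have
$B_m(\tilde\kappa)\ge B_m(\kappa)$. For $m>L$,
\[
\frac{B_m(\tilde\kappa)}m\ge\sum_{d<L}\Bigl(1-\frac dm\Bigr)\kappa(d)+\frac\eta2
\ge\frac{B_L(\kappa)+\omega(L)}L\ge\gamma+\alpha\ge\gamma+\frac{a_m}m .
\]
This proves the claim. By the definition of $\Lambda$,
\[
u_N+\gamma-\sigma(\kappa_{<L})\le\Lambda Q(\tilde\kappa)+\eta
\le\Lambda Q(\kappa_{<L})+(1+\Lambda)\eta .
\]
If $\Delta(N)\ge1$, Lemma~\ref{lem:upper} now gives
$\Delta(N)^2\le\Lambda N+O(\eta N+\sqrt N)$, and
$\eta N\le2\omega(L)\sqrt N$. The final asymptotic formula follows from
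(R1).
\end{proof}

\section{Instances}\label{sec:instances}

\subsection{Pair potentials}

Call $V:(0,\infty)\to\R$ a \emph{well} if $V\ge V(1)=-1$, $V$ is negative
and nondecreasing on $[1,\infty)$, $\sum_{d\ge1}d\,|V(d)|<\infty$, and $V$
is stable. Stability means that $C:=\sup_N(-V_N^*/N)$ is finite, where
$V_N^*$ is the infimum of $E(X)=\sum_{i<j}V(|\xi_i-\xi_j|)$ over
$N$-point sets $X=\{\xi_i\}\subset\R^3$. The Lennard--Jones potential
$\VLJ(r)=r^{-12}-2r^{-6}$ is a well, as are the stable normalized Mie and
Morse potentials. Distant clusters attract, so $-V_N^*$ is superadditive and
$-V_N^*/N\to C$.

We use the oriented layer system of \cite{lecomte}. The $k$th layer is
$\{k-1\le x<k\}$. A configuration is a finite set that has a diameter
parallel to the $x$-axis and occupies exactly the layers $1,\dots,D$ for
some $D$. Here $a_1=0$, so valid relaxations have $\gamma\le0$. Atoms whose
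layer indices differ by $d\ge2$ are more than $d-1$ apart, so their pair
energy lies in $[V(d-1),0)$.

\begin{proposition}[Wells are regular]\label{prop:wells}
The layer system of a well is regular. Condition (R2) holds with
$c=C+3+2\sum_{d\ge1}|V(d)|$. Moreover $\omega(m)\ge s_0:=|V(\sqrt5)|$ for
all $m$, and $\omega(m)=O(\log\log m)$ as $m\to\infty$.
\end{proposition}

\begin{proof}
By \cite[Proposition~3]{lecomte}, (W) holds whenever $V(1)=-1$ and $V\le0$
on $[\sqrt2,\infty)$; the witness is a straight unit chain with a
perpendicular arm. Hence (P) holds.

\emph{Step 1: condition (R2).} We use the decomposition from the proof of
\cite[Proposition~6]{lecomte}. Keep one atom in each layer. If $D\ge2$,
include the two ends of the axial diameter, which lie in the first and last
layers. The kept atoms form a chain of the system, so their energy is at
least $-a_D$. The $e$ other atoms have mutual energy at least $-Ce$, and
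each has energy at least $-3-2\sum_{d\ge1}|V(d)|$ against the kept atoms.

\emph{Step 2: free chains.} A \emph{free chain} has one atom in each of the
layers $1,\dots,m$, with no condition on its diameter. Let
$\tilde a_m\ge a_m$ be the supremum of $-E$ over free chains. With
$s_1:=1+\sum_{d\ge2}d\,|V(d-1)|$,
\[
\tilde a_m+\tilde a_n+s_0\le\tilde a_{m+n}\le\tilde a_m+\tilde a_n+s_1 .
\]
For the right inequality, cut a free chain in two; at most $d$ pairs at
layer distance $d$ cross the cut. For the left one, concatenate two free
chains so that the atoms at the junction have transverse distance $1$.
Their distance lies in $[1,\sqrt5]$, and all other new pairs have negative
energy. Fekete's lemma, applied to $\tilde a_m+s_0$ and to $\tilde a_m+s_1$,
shows that $\tilde\alpha=\lim\tilde a_m/m$ exists and that
\begin{equation}\label{eq:free}
\tilde\alpha m-s_1\le\tilde a_m\le\tilde\alpha m-s_0 .
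\end{equation}

Suppose two successive values of the $y$-coordinate in a free chain differ
by more than $1$. Shrink that gap to $1$ by translating all atoms above it.
The affected distances decrease but stay at least $1$, so the energy does
not increase. (Such gap closing is standard; compare
\cite[Proposition~3.2]{yuh}.) The same applies to $z$. Thus for each $n$
there is a free chain $Y_n$ with $-E(Y_n)\ge\tilde\alpha n-s_1-1$ whose
extents in $y$ and $z$ are at most $n-1$.

\emph{Step 3: restoring the orientation.} Let $m\ge16$, $t_0=1$ and
\[
t_{j+1}=\min\bigl\{\lfloor m/2\rfloor,\;t_j+\lfloor\sqrt{t_jm}/4\rfloor\bigr\}.
\]
Until $\lfloor m/2\rfloor$ is reached, $16t_{j+1}/m\ge\sqrt{16t_j/m}$. So
$t_j\ge m/32$ after $O(\log\log m)$ steps, and $\lfloor m/2\rfloor$ is
reached after $O(1)$ more. The points $t_j$ and $m-t_j$ cut $[1,m-1)$ into
$J=O(\log\log m)$ blocks. Each block, of length $n$ say, lies in $[t,m-t]$
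for some $t$ with $1\le t\le m/2$ and $16n^2\le tm$.

Fill each block with a translate of $Y_n$ having $0\le z\le n$ and
$1\le\pm y\le n$, the sign alternating from block to block. Add the two
atoms $(\tfrac12,0,0)$ and $(m-\tfrac12,0,0)$. All pairs not contained in
one block are at distance at least $1$, and so have negative energy. Every
atom of a block satisfies
\[
y^2+z^2\le2n^2\le\frac{tm}8\le\bigl(x-\tfrac12\bigr)\bigl(m-\tfrac12-x\bigr).
\]
It therefore lies in the ball having the two added atoms as antipodes, and
we have built a chain of the system. Hence
$a_m\ge\tilde\alpha(m-2)-(s_1+1)J$. Together with \eqref{eq:free}, this
gives $\alpha=\tilde\alpha$ and both bounds on $\omega$.
\end{proof}

\begin{remark}[Many-body energies]
Whether the ceiling holds for the Stillinger--Weber energy is left open in
\cite[Remark~7]{lecomte}, because the right angles of the witness are
penalized. Under (P) this does no harm. The witness has mutual distances at
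least $1$ and the two- and three-body terms have finite range, so its energy
is $O(n)$. In units where the optimal dimer has length $1$ and energy $-1$,
we have $\alpha\ge\tfrac12$. Theorem~\ref{thm:system}(a) therefore applies
for every $\gamma>-\tfrac12$.
\end{remark}

\subsection{Lennard--Jones clusters}

For $V=\VLJ$ it is known that $8.61\le C\le14.316$. The lower bound comes
from the face-centred cubic lattice and the upper bound is due to Yuhjtman;
see \cite{yuh} for both. Since $\sum_{d\ge1}|\VLJ(d)|<1.035$, condition (R2)
holds with $c=20$. The exact reference has $u_N\to C$, so it satisfies the
hypothesis of the next theorem.

\begin{theorem}[Optimal Lennard--Jones ceiling]\label{thm:lj}
Let $-\tfrac12\le\gamma\le0$, and let $(u_N)$ be bounded, with $u_N\ge5$ for
large $N$. Then
\[
\Delta^*_\gamma(N)=\frac{2u_N-5-3\gamma}2
\sqrt{\frac{3N}{(1+\gamma)(u_N-3-2\gamma)}}+O(1).
\]
With $T=3(1+\gamma)$ and $w=u_N-3-2\gamma$, this deficit is attained, up to
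$O(1)$, by the valid relaxation
\begin{equation}\label{eq:opt}
g(n)=\gamma-20(n-1),\qquad
\kappa(1)=\frac{2wT}{6w-T},\qquad\kappa(2)=\frac{T(2w-T)}{6w-T},
\end{equation}
with $\kappa(d)=0$ for $d\ge3$.
\end{theorem}

\begin{remark}[Size of the constants]
At $\gamma=0$ and $u_N=8.61$, the coefficients of $\sqrt N$ are as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Ceiling \eqref{eq:old} & $5.87$\\
Optimal ceiling under (W), Theorem~\ref{thm:exact} & $5.52$\\
Optimal Lennard--Jones ceiling, attained by \eqref{eq:opt} & $4.47$\\
Kuznetsov--Sahinidis bound, with the kernel of \cite{lecomteB} & $3.63$\\
\bottomrule
\end{tabular}
\end{center}
At $\gamma=-\tfrac12$ the optimal coefficient is $6.54$, against the upper
bound $13.95$ of \cite[Proposition~5]{lecomte}.
\end{remark}

The upper bound in Theorem~\ref{thm:lj} comes from a triangle that meets
three layers. For the matching relaxation we must show that longer chains
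impose no further constraint. We begin with two scalar inequalities for
$F_p(t):=\bigl(1-(1+t)^{-p}\bigr)^2$.

\begin{lemma}[Scalar bounds]\label{lem:scalar}
Let $h(t):=\min\{0.76\,t,\;0.51+0.25\,t\}$. Then $F_3(9/8)>0.8$, and
\[
F_6(t)\ge0.95\,t-0.01\quad(0\le t\le1),\qquad
F_3(t)\ge h(t)-0.022\quad(0\le t\le9/8).
\]
\end{lemma}

\begin{proof}
Take $(p,\mu,t_1,k)=(6,\,0.95,\,0.05,\,5)$ or $(3,\,0.76,\,0.08,\,2.57)$.
Direct evaluation gives $\sqrt{F_p(t_1)}\ge kt_1$, $F_p'(t_1)>\mu$ and
$F_p(1)>\mu$. Since $\sqrt{F_p}$ is concave, on $[0,t_1]$ we have
\[
F_p(t)-\mu t\ge k^2t^2-\mu t\ge-\mu^2/(4k^2).
\]
The last number exceeds $-0.01$ in the first case and $-0.022$ in the
second. The function $F_p$ is convex up to the point where
$(1+t)^p=(2p+1)/(p+1)$, and concave beyond it. So on $[t_1,1]$ the function
$F_p(t)-\mu t$ first increases and then possibly decreases, and its minimum
is at an endpoint. This proves both bounds on $[0,1]$. On $[1,9/8]$, $F_3$
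is concave and $h$ is affine, with $F_3(1)>h(1)$ and
$F_3(9/8)=(4401/4913)^2>0.8>h(9/8)$.
\end{proof}

\begin{lemma}[Lennard--Jones chains]\label{lem:chains}
For $\VLJ$ one has $a_2=1$, $a_3=3$ and
\[
a_m\le4.395+1.245\,(m-4)\qquad(m\ge4).
\]
Moreover $1.053\le\alpha\le1.245$.
\end{lemma}

\begin{proof}
Clearly $a_2=1$ and $a_3\le3$. For small $t>0$, take $(1-t,0,0)$, $(2,0,0)$
and a point at distance $1$ from both. They form a chain whose energy tends
to $-3$ as $t\downarrow0$. Hence $a_3=3$.

\emph{Step 1: reduction to first and second neighbours.} Consider a chain
$\xi_1,\dots,\xi_m$ with $m\ge4$ and abscissae $x_k=k-1+\theta_k$, where
$0\le\theta_k<1$. Put $r_{ij}=|\xi_i-\xi_j|$ and
$\ell_{ij}=1+\VLJ(r_{ij})=(1-r_{ij}^{-6})^2\ge0$. The pairs with $j-i\ge3$
contribute at most $(m-3)\sum_{d\ge2}2d^{-6}<0.035(m-3)$ to $-E$. Thus
\[
-E\le(m-1)+0.2(m-2)+0.035(m-3)+G,
\]
where
\[
G:=\sum_{k=1}^{m-2}(0.8-\ell_{k,k+2})-\sum_{k=1}^{m-1}\ell_{k,k+1}.
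\]
The bound on $a_m$, and with it $\alpha\le1.245$, will follow from
\begin{equation}\label{eq:G}
G\le0.95+0.01(m-3).
\end{equation}
Lemma~\ref{lem:scalar} and the monotonicity of $\VLJ$ on $[1,\infty)$ give
\begin{equation}\label{eq:loss}
\ell_{ij}\ge0.95\,(x_j-x_i-1)-0.01\qquad\text{if }0\le x_j-x_i\le2 .
\end{equation}
They also show that $\ell_{ij}<0.8$ implies $r_{ij}^2<17/8$, and so
$r_{ij}<3/2$.

\emph{Step 2: blocks.} Call $k\le m-2$ \emph{tight} if $\ell_{k,k+2}<0.8$.
Indices that are not tight contribute nonpositive terms to the first sum in
$G$, and we discard those terms. In particular we may assume that some index
is tight. Since $r_{k,k+4}>3$, the indices $k$ and $k+2$ cannot both be
tight. Hence a maximal run of tight indices has length one or two, and
successive runs are separated by at least two indices. To a run $\{i\}$
attach the block of atoms $i,\dots,i+2$, and to a run $\{i,i+1\}$ the block
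$i,\dots,i+3$. These blocks are disjoint.

We claim that the terms of $G$ internal to a block $i,\dots,j$ sum to at
most $0.95(\theta_i-\theta_j)$. Granting this, consider a consecutive pair
not contained in a block. There are at most $m-3$ such pairs, and by
\eqref{eq:loss} each satisfies
$-\ell_{k,k+1}\le0.95(\theta_k-\theta_{k+1})+0.01$. The bounds telescope to
$G\le0.95(\theta_1-\theta_m)+0.01(m-3)$, which implies \eqref{eq:G}.

For a block of three atoms the claim follows from \eqref{eq:loss}, which
gives $0.8-\ell_{ij}\le0.95(\theta_i-\theta_j)-0.14$.

\emph{Step 3: blocks of four atoms.} Label the atoms $1,2,3,4$ and put
$\tau=x_4-x_1-2=1-(\theta_1-\theta_4)>0$. The claim reads
\[
\Sigma:=\ell_{12}+\ell_{23}+\ell_{34}+\ell_{13}+\ell_{24}\ge0.65+0.95\,\tau .
\]
By \eqref{eq:loss} and $x_3>x_2$, we have
$\ell_{13}+\ell_{24}\ge0.95\tau-0.02$. This suffices if $\ell_{12}$ or
$\ell_{34}$ is at least $0.8$. Otherwise set
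\[
t_{ij}=(r_{ij}^2-1)_+\quad\text{for }ij\in\{12,13,24,34\},\qquad
t_{23}=(1-r_{23}^2)_+ .
\]
All five numbers lie in $[0,9/8]$ and satisfy $\ell_{ij}\ge F_3(t_{ij})$.
For the pair $23$ this uses $(1-t)^{-3}-1\ge3t\ge1-(1+t)^{-3}$. Euler's
quadrilateral identity
\[
r_{12}^2+r_{13}^2+r_{24}^2+r_{34}^2-r_{23}^2-r_{14}^2
=|\xi_1+\xi_4-\xi_2-\xi_3|^2
\]
gives $\sum t_{ij}\ge r_{14}^2-3\ge(2+\tau)^2-3\ge1+4\tau$. The function $h$
is increasing and concave with $h(0)=0$, hence subadditive. By
Lemma~\ref{lem:scalar},
\[
\Sigma\ge h(1+4\tau)-5\cdot0.022=0.65+\tau .
\]
This proves the claim.

\emph{Step 4: the lower bound on $\alpha$.} In the plane $z=0$, take
\[
\xi_1=(1,\tfrac16),\quad\xi_2=(2,0),\quad
\xi_3=(\tfrac52,\tfrac{\sqrt3}2),\quad\xi_4=(3,0),\quad\xi_5=(4,\tfrac16),
\]
and repeat this group $k$ times with period $5$ in $x$. Moving the copies of
$\xi_1$ and $\xi_2$ slightly to the left gives a free chain, so by
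continuity $\tilde a_{5k}$ is at least the value of $-E$ on this set. All
distances are at least $1$. The triangle $\xi_2\xi_3\xi_4$ contributes $3$.
Next, $r_{12}^2=37/36$, $r_{13}^2<2.74$ and $r_{14}^2=145/36$. These pairs
contribute more than $0.993$, $0.094$ and $0.030$ respectively, as do their
mirror images. Successive groups contain a pair at distance $2$, which
contributes more than $0.031$. Thus $\tilde a_{5k}\ge5.265k-0.031$, and
$\alpha=\tilde\alpha\ge1.053$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lj}]
Note that $w+T=u_N+\gamma$, $w\ge2(1-\gamma)\ge2$ and $\tfrac32\le T\le3$.
Put $\lambda=(6w+T)^2/(4wT)\ge6$. The asserted main term is
$\sqrt{\lambda N}$, so it is enough to show that
$\Delta^*_\gamma(N)^2=\lambda N+O(\sqrt N)$.

\emph{Upper bound.} Since $a_3=3$, every kernel satisfying \eqref{eq:chain}
has $2\kappa(1)+\kappa(2)\ge T$. Testing $Q$ at
$p=(2w,\,2w+T,\,2w)/(6w+T)$ gives
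\[
\lambda Q(\kappa_{<3})+\sigma(\kappa_{<3})
\ge\frac{w+T}T\bigl(2\kappa(1)+\kappa(2)\bigr)\ge u_N+\gamma .
\]
Hence $\Lambda(\gamma,u_N)\le\lambda$. Lemma~\ref{lem:upper}, with $L=3$ and
$q_0=T/9$, gives $\Delta^*_\gamma(N)^2\le\lambda N+O(\sqrt N)$.

\emph{Lower bound.} Let $\kappa$ be the kernel \eqref{eq:opt}. It is
nonnegative and satisfies $2\kappa(1)+\kappa(2)=T$. We check
\eqref{eq:chain}. The case $m=1$ is $\gamma\le0$, and the case $m=2$ follows
from $\kappa(1)\ge T/3\ge1+2\gamma$. For $m\ge3$ we have
$B_m(\kappa)=T+(m-3)\sigma(\kappa)$, while Lemma~\ref{lem:chains} gives
$a_m\le3+\tfrac75(m-3)$. It therefore suffices that
$\sigma(\kappa)-\gamma=3+2\gamma-\kappa(1)\ge\tfrac75$. Since $\kappa(1)$
decreases in $w$ and $w\ge2(1-\gamma)$,
\[
\kappa(1)\le\frac{4(1-\gamma^2)}{3-5\gamma}\le\frac85+2\gamma .
\]
The last inequality is equivalent to $6\gamma^2+2\gamma\le\tfrac45$, which
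holds on $[-\tfrac12,0]$. Thus $\kappa\in\K_\gamma$.

By the proof of Lemma~\ref{lem:round}, $Q(\kappa)$ is attained at a vector
$(p_1,p_2,p_3)$. With $s=p_1+p_3$,
\[
Q(\kappa)\le\kappa(1)s(1-s)+\kappa(2)\frac{s^2}4
\le\frac{\kappa(1)^2}{4\kappa(1)-\kappa(2)}=\frac{4w^2T}{(6w-T)(6w+T)} .
\]
Also $u_N+\gamma-\sigma(\kappa)=w+\kappa(1)=w(6w+T)/(6w-T)$. The quotient in
\eqref{eq:Lambda} is therefore at least $\lambda$. So
$\Lambda(\gamma,u_N)=\lambda$ and $\kappa$ is a maximizer. The lower bound
of Theorem~\ref{thm:system}(b) completes the proof.
\end{proof}

\section{What the theorems do not say}\label{sec:limits}

Theorem~\ref{thm:exact} is exact at finite size, but
Theorems~\ref{thm:system} and~\ref{thm:lj} are asymptotic. The slope $20$ in
\eqref{eq:opt} is costly for small clusters, and we claim no improvement of
the tables in \cite{ks,lecomteB}. Theorem~\ref{thm:lj} also relies on the
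convention of \cite{lecomte} that a configuration may sit anywhere relative
to the layer boundaries. Pinning its first atom to a boundary defines a
smaller system with different chain energies.

The closed form is proved for $-\tfrac12\le\gamma\le0$. For
$-\alpha<\gamma<-\tfrac12$ the optimal constant is still given by
\eqref{eq:Lambda}, but we do not evaluate it. Below the threshold, the next
section finds the order of the best deficit and not its coefficient.

\section{The threshold is exact}\label{sec:threshold}

For a well $V$, let $\mathcal F_V$ be the set of singleton costs of valid
relaxations that have $\limsup_N\Delta(N)/N>0$ for some sound reference,
that is, one with $\Vref(N)\ge V_N^*$. Question~1 of \cite{lecomte} asks for
this set when $V=\VLJ$, and in particular whether it has the form
$(-C,\gamma_c)$. It is an interval, but it contains its right endpoint.

\begin{theorem}[The geometric transition]\label{thm:threshold}
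For every well, $\mathcal F_V=(-C,-\alpha]$. With the exact reference
$\Vref(N)=V_N^*$,
\[
\Delta^*_\gamma(N)=
\begin{cases}
0,&\gamma\le-C,\\
\Theta(N),&-C<\gamma\le-\alpha,\\
\sqrt{\Lambda(\gamma,C)N}+o(\sqrt N),&-\alpha<\gamma\le0 .
\end{cases}
\]
For the Lennard--Jones potential, $1.05<\alpha<1.25$.
\end{theorem}

\begin{proof}
Sound references have $u_N\le C$. If $\gamma\le-C$, the all-ones profile has
$\eLB\le\gamma N\le\Vref(N)$, so the deficit vanishes, as observed in
\cite[Proposition~7]{lecomte}. If $\gamma>-\alpha$,
Proposition~\ref{prop:wells} and Theorem~\ref{thm:system} show that
$\gamma\notin\mathcal F_V$. They also give the third line, because the exact
reference has $u_N\to C$ and $\Lambda(\gamma,\cdot)$ is Lipschitz with
constant $1/q_0$.

Let $-C<\gamma\le-\alpha$. Then $m\gamma+a_m\le0$ for all $m$, so the zero
kernel lies in $\K_\gamma$. By Lemma~\ref{lem:extend}, it forms a valid
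relaxation with $g(n)=\gamma-c(n-1)$. Since $c>C$, the same lemma gives, for
the exact reference,
\[
\liminf_{N\to\infty}\frac{\Delta(N)}N\ge\frac{C+\gamma}{c+\gamma}>0 .
\]
The numerical bounds are those of Lemma~\ref{lem:chains}.
\end{proof}

The best deficit thus jumps from order $\sqrt N$ to order $N$, with no
intermediate regime. As the threshold is approached from above, the optimal
coefficient $\sqrt\Lambda$ diverges with exponent $1$. Under the witness
axioms alone, Corollary~\ref{cor:exact} gave the exponent $\tfrac12$.

\begin{proposition}[Divergence at the threshold]\label{prop:rate}
Fix a well and $u>\alpha$. There are $c_1,c_2>0$ such that, for all
sufficiently small $\varepsilon>0$,
\[
\frac{c_1}{\varepsilon^2}\le\Lambda(-\alpha+\varepsilon,u)
\le\frac{c_2\log\log(1/\varepsilon)}{\varepsilon^2}.
\]
\end{proposition}

\begin{proof}
For $\gamma=-\alpha+\varepsilon$, the constraints \eqref{eq:chain} read
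$B_m(\kappa)\ge\varepsilon m-\omega(m)$. Take
$m=\lceil K\varepsilon^{-1}\log\log(1/\varepsilon)\rceil$ with $K$ a large
constant. Proposition~\ref{prop:wells} gives $\omega(m)\le\varepsilon m/2$.
By \eqref{eq:Q}, $Q\ge\varepsilon/(2m)$ on $\K_\gamma$, which proves the
upper bound.

For the lower bound let $R=\lfloor s_0/\varepsilon\rfloor$, and let
$\kappa(d)=\varepsilon/R$ for $d\le R$ and $\kappa(d)=0$ otherwise. For
every $m\ge1$,
\[
B_m(\kappa)\ge\frac\varepsilon R\sum_{d\le R}(m-d)
\ge\varepsilon m-s_0\ge\varepsilon m-\omega(m),
\]
so $\kappa\in\K_\gamma$. Since $\sigma(\kappa)=\varepsilon$ and
$Q(\kappa)\le\varepsilon/(2R)$, we obtain
$\Lambda(\gamma,u)\ge2(u-\alpha)R/\varepsilon$.
\end{proof}

The iterated logarithm arises only from the requirement that a diameter be
parallel to the axis, and it would disappear if $\omega$ were bounded.

\begin{question}[Optimal chains]
For the Lennard--Jones potential, is $\omega$ bounded? Is $\alpha$ attained
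by a periodic arrangement close to the five-atom pattern of
Lemma~\ref{lem:chains}?
\end{question}

\section*{Declarations}

\paragraph{Data availability.} No data or computer-assisted arguments are
used. Apart from the cited bounds on $C$, the decimal inequalities in the
proofs are evaluations of the displayed elementary expressions.

\begin{thebibliography}{9}

\bibitem{ks}
A.~Kuznetsov and N.~V. Sahinidis.
New bounds and formulations for the deterministic global optimization of
Lennard--Jones clusters.
\emph{Journal of Global Optimization}, 2025.
doi:10.1007/s10898-025-01476-7.

\bibitem{lecomte}
G.~Lecomte.
The certification limits of KS-type layer relaxations: a square-root ceiling
and its breakdown. arXiv:2607.12134, 2026.

\bibitem{lecomteB}
G.~Lecomte.
A certified refinement and asymptotic analysis of the Kuznetsov--Sahinidis
diameter bound for Lennard--Jones clusters. arXiv:2607.09555, 2026.

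\bibitem{lecomteA}
G.~Lecomte.
A scaling ceiling for one-dimensional layer bounds on atomic cluster
diameters. Preprint, Zenodo, 2026. doi:10.5281/zenodo.21280557.
Cited as described in \cite{lecomte}.

\bibitem{li}
X.~Li.
Exact global optimality and uniqueness of six- and seven-particle
Lennard-Jones clusters via spectral Gram relaxations.
arXiv:2611.37098, 2026.

\bibitem{ms}
T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem{yuh}
S.~A. Yuhjtman.
A sensible estimate for the stability constant of the Lennard-Jones
potential. arXiv:1501.05248, 2015.

\end{thebibliography}

\end{document}
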